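# A Sharp Regularity Threshold for the Maximum Principle of Optimal Probability Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regularity the maximum principle (MP) of optimal probability density control requires. Gaby and Ye proved it for Lipschitz control fields, assuming that the optimal density and its adjoint function are both differentiable. We allow any uniformly bounded set of measurable fields with uniformly bounded divergence, so the continuity equation need not be well posed. For convex rewards, the MP holds whenever the product of the $L^2$ moduli of continuity of the density and the adjoint is $o(\delta)$, and this condition is optimal for every pair of moduli. For rewards with Lipschitz derivative, half a derivative on each function suffices. The proof gives an error bound of optimal order at every length scale. We also show that the MP can fail for smooth data and controls lying in every $W^{1,m}_{\rm loc}$ with $m<\infty$.

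**Keywords:** Adjoint equation, Maximum principle, Optimal probability control, Rough vector fields.

## 1 Introduction

Large teams of drones, robots or vehicles are commonly steered through the distribution of their states. Suppose that the agents move in a domain $\Omega$ by $\dot x_i(t)=u_t(x_i(t))$, where the field $u_t$ is chosen from a set $U$. Their density $\rho_t$ then obeys a continuity equation. Typical running and terminal rewards are

$$R(q,w)=-\frac12\int_\Omega|w|^2q\,dx-\iint k(x,y)q(x)q(y)\,dx\,dy,\qquad G(q)=-\frac12\int_\Omega|q-\bar p|^2dx. \tag{1}$$

They charge for control energy, for crowding, and for missing a target density $\bar p$. The general problem is

$$\max\ I[\rho,u]:=\int_0^TR(\rho_t,u_t)\,dt+G(\rho_T)\quad\text{s.t.}\quad\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\quad\rho_0=p,\quad u_t\in U. \tag{2}$$

For rewards that are differentiable in $L^2$, Gaby and Ye [17] showed that an optimal pair $(\rho^*,u^*)$ and its adjoint function $\phi^*$ satisfy

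$$H(\rho^*_t,\phi^*_t,u^*_t)=\max_{w\in U}H(\rho^*_t,\phi^*_t,w),\qquad H(q,f,w):=\langle q,w\cdot\nabla f\rangle+R(q,w). \tag{3}$$

Their theorem uses one derivative of each of $u^*$, $\rho^*$ and $\phi^*$. This is restrictive because transport does not smooth. For the rewards (1), for instance, $\phi^*_T=\bar p-\rho^*_T$ inherits the roughness of the target, the initial density and the flow.

Our goal is to find the exact regularity threshold for (3). The contribution has three parts.

1. We prove a quantitative MP that assumes no continuity of the controls and no uniqueness for the state equation (Theorem 3.10). In particular, (3) holds for quadratic rewards when $\rho^*$ and $\phi^*$ each have half a derivative (Corollary 3.11).
2. We verify the hypothesis from the data alone for $H^{1/2}$ tracking, for a class of discontinuous controls, and for controls with exponentially integrable gradient (Section 3.3).
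3. We prove that the threshold and the error bound are sharp (Theorem 4.1). We also prove that the MP has no unconditional extension to Sobolev controls, even for smooth data (Theorem 4.2).

## 2 Related Work

An MP for linear continuity equations was obtained by Pogodaev [21]. In the Wasserstein space, it was developed for nonlocal dynamics by Bonnet and Rossi [9] and by Bonnet and Frankowska [8]. Urrea and Treumún [22] recently treated state constraints and costs that are only locally Lipschitz in the Wasserstein metric. These results use velocities that are $C^1$ in space. Moreover, the reward $G$ in (1) is not continuous in the Wasserstein metric.

Averboukh and Khlopin [5] and Almi, Durastanti and Solombrino [3] allow irregular feedback controls. There the constraint is imposed pointwise on each agent's control. This excludes sets $U$ that couple different agents, such as Lipschitz balls or sets of incompressible fields.

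Outside the Wasserstein framework, Bartsch, Borzì, Fanelli and Roy [6] derive optimality systems for regular drifts and densities in weighted Sobolev spaces. For BV velocity controls, Jarde and Ulbrich [18] prove existence of optimizers. Lange and Meinlschmidt [19] develop an adjoint calculus for a fixed BV drift, with the control acting on the boundary. Vialard and Santambrogio [23] compute one-sided derivatives of matching functionals for BV images. The kink that jumps produce there is the mechanism behind Theorem 4.1(ii). To our knowledge, no earlier work gives an MP for general sets of non-Lipschitz velocity controls or identifies its threshold.

We keep the $L^2$ framework and the needle variations of [17]. The main difference is that we do not linearize the state equation. We instead smooth the adjoint at a length scale equal to the duration of the needle. The commutator estimate adapts the argument of Constantin, E and Titi [14] for Onsager's conjecture, whose little-$o$ endpoint appears in [12]. Lemma 3.5(iii) is a variant of the Obukhov–Corrsin estimates for passive scalars [16].

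## 3 Theory of Rough Probability Control

Let $\Omega$ be an open subset of $\mathbb R^d$ or a flat torus. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\Omega)$. Fix the weight $\ell\equiv1$, or $\ell(x)=1+|x|$ if fields of linear growth are wanted. Define

$$P=\Big\{q\in L^2:q\ge0,\ \int q=1\Big\},\qquad V=\{f\in L^2:\ell\nabla f\in L^2\},$$

with $\|f\|_V^2=\|f\|^2+\|\ell\nabla f\|^2$. We identify $V\subset L^2\subset V'$ and also use $\langle\cdot,\cdot\rangle$ for the duality pairing. The initial density $p$ belongs to $P$.

**Assumption 3.1.** There is $M>0$ such that every $w\in U$ is a measurable field with $|w|\le M\ell$ and $|\nabla\cdot w|\le M$, and

$$\langle f,w\cdot\nabla h\rangle+\langle h,w\cdot\nabla f\rangle=-\langle f,h\,\nabla\cdot w\rangle\qquad\forall f,h\in V. \tag{4}$$

Identity (4) is the weak form of $w\cdot n=0$ on $\partial\Omega$. It is automatic on $\mathbb R^d$ and on tori. The set $U$ need not be convex or closed.

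Define $B_w,B_w^*:L^2\to V'$ by $\langle B_wq,f\rangle=\langle q,w\cdot\nabla f\rangle$ and $B_w^*f=-B_wf-(\nabla\cdot w)f$. By (4), $B_w^*f=w\cdot\nabla f$ for $f\in V$. Also $\langle B_wq,f\rangle=\langle q,B^*_wf\rangle$ whenever one of $q,f\in L^2$ lies in $V$. Both $B=B_w$ and $B=B^*_w$ satisfy

$$\|Bq\|_{V'}\le2M\|q\|,\qquad\|Bf\|\le2M\|f\|_V,\qquad|\langle Bf,f\rangle|\le\tfrac M2\|f\|^2\qquad(q\in L^2,\ f\in V). \tag{5}$$

Let $U_T$ be the set of jointly measurable fields $u$ such that $u_t\in U$ for all $t$ and $t\mapsto R(q,u_t)$ is measurable for each $q\in P$. A *weak solution* of an evolution equation is a weakly continuous curve in $L^2$ that satisfies the time-integrated equation in $V'$. A pair $(\rho,u)$ is *admissible* if $u\in U_T$ and $\rho$ is a $P$-valued weak solution of $\partial_t\rho=B_{u_t}\rho$ with $\rho_0=p$. Problem (2) is posed over all admissible pairs, which is the usual formulation when solutions are unique.

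We fix an optimal pair $(\rho^*,u^*)$ and set $P^*=\{q\in P:\|q\|\le e^{MT}\sup_t\|\rho^*_t\|\}$.

**Assumption 3.2.**

(i) On bounded subsets of $P$, the functional $G$ is bounded, and $R(\cdot,w)$ is bounded and Lipschitz uniformly in $w\in U$.

(ii) There are $g\in L^2$, $r\in L^\infty(0,T;L^2)$ and a nondecreasing function $\kappa$, with $\kappa(0)=0$ and $x\mapsto\kappa(\sqrt x)$ concave, such that

$$\begin{aligned}&\int_\tau^T\big[R(q_t,u^*_t)-R(\rho^*_t,u^*_t)-\langle r_t,q_t-\rho^*_t\rangle\big]dt\\&\qquad+G(q_T)-G(\rho^*_T)-\langle g,q_T-\rho^*_T\rangle\ \ge\ -\kappa\Big(\sup_t\|q_t-\rho^*_t\|\Big)\end{aligned} \tag{6}$$

for every $\tau$ and every weakly continuous curve $q:[\tau,T]\to P^*$.

Here $g$ and $r_t$ play the roles of $\frac{\delta}{\delta\rho}G(\rho_T^*)$ and $\frac{\delta}{\delta\rho}R(\rho^*_t,u^*_t)$. There are three main cases.

- If the rewards are linear or convex in the density, with subgradients $g$ and $r_t$, then $\kappa\equiv0$.
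- If their derivatives are uniformly $\gamma$-Hölder, $0<\gamma\le1$, then $\kappa(\eta)=C\eta^{1+\gamma}$.
- If $g$ and $r_t$ are merely Fréchet derivatives, one can take $\kappa(\eta)=o(\eta)$.

To see the last claim, let $e(\eta)$ be the supremum of minus the left side of (6) over curves within distance $\eta$ of $\rho^*$. By (i) and dominated convergence, $e$ is bounded and $e(\eta)=o(\eta)$. Hence $e(\eta)\le\epsilon\eta+C_\epsilon\eta^2$ for every $\epsilon>0$. The infimum of these bounds is a suitable $\kappa$.

In Sections 3.1 and 3.2, $C$ depends only on $M$, $T$, the norm of $r$, and the Lipschitz constant of $R$ on $P^*$.

### 3.1 Smoothing and Viscous Approximation

Define $A:V\to V'$ by $\langle Af,h\rangle=\langle\ell\nabla f,\ell\nabla h\rangle$. It induces a nonnegative self-adjoint operator on $L^2$.

**Definition 3.3 (Regularity modulus).** For $0<\delta\le1$ and $f\in L^2$, let

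$$J_\delta=(1+\delta^2A)^{-1}:V'\to V,\qquad\omega(f,\delta)=\inf_{h\in V}\big\{\|f-h\|+\delta\|h\|_V\big\}.$$

This is Peetre's $K$-functional [7]. We have $\omega(f,\delta)\le\|f\|$, and $\omega(f,\delta)\to0$ as $\delta\to0$. On $\mathbb R^d$ or a torus with $\ell\equiv1$, it is comparable to $\delta\|f\|+\sup_{|z|\le\delta}\|f(\cdot+z)-f\|$.

**Lemma 3.4.** *Let $B$ be $B_w$ or $B_w^*$ with $w\in U$. For all $f,q\in L^2$,*

$$\|f-J_\delta f\|\le\omega(f,\delta),\qquad\delta\|J_\delta f\|_V\le\omega(f,\delta),\qquad\delta\|J_\delta Bf\|\le2M\omega(f,\delta), \tag{7}$$

$$|\langle(BJ_\delta-J_\delta B)q,f\rangle|\le4M\,\omega(q,\delta)\,\omega(f,\delta)/\delta. \tag{8}$$

*Proof.* For $f\in L^2$ and $h\in V$, the spectral theorem gives

$$\|f-J_\delta f\|\le\|f\|,\quad\delta\|J_\delta f\|_V\le\|f\|,\quad\|h-J_\delta h\|\le\delta\|h\|_V,\quad\|J_\delta h\|_V\le\|h\|_V.$$

Also $\|J_\delta f\|\le\|f\|$, and by duality $\delta\|J_\delta F\|\le\|F\|_{V'}$. Writing $f=(f-h)+h$ and using (5) yields (7). The expression inside the absolute value in (8) equals

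$$\langle BJ_\delta q,f-J_\delta f\rangle-\langle B(q-J_\delta q),J_\delta f\rangle .$$

So (8) follows from (5) and (7). ∎

Now let $u\in U_T$, and let $B_t$ denote either the family $B_{u_t}$ or the family $B^*_{u_t}$. For $q\in L^2$, $F\in L^\infty(s,T;L^2)$ and $0\le\nu\le1$, consider

$$\partial_tf=B_tf-\nu Af+F,\qquad f_s=q. \tag{9}$$

For $\nu>0$, the associated bilinear form is measurable in $t$, bounded on $V$, and coercive up to a multiple of the $L^2$ inner product. By Lions' theorem [20, Ch. 3], (9) has a unique solution $f^\nu\in L^2(s,T;V)\cap H^1(s,T;V')$.

**Lemma 3.5.**

*(i) We have $\|f^\nu_t\|\le e^{MT/2}\big(\|q\|+\int_s^t\|F\|\big)$. Every sequence $\nu_n\to0$ has a subsequence along which $f^{\nu_n}_t\rightharpoonup f_t$ for all $t$, where $f$ is a weak solution of (9) with $\nu=0$. We call $f$ a viscous limit.*

*(ii) If $B_t=B_{u_t}$, $F=0$ and $q\in P$, every viscous limit takes values in $P$. Moreover, $\|f_t-q\|\le C\omega(q,\delta)$ for $s\le t\le s+\delta$.*

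*(iii) If a weak solution $f$ with $\nu=0$ satisfies $\int_s^T\omega(f_t,\delta)^2dt=o(\delta)$, then $f^\nu_t\to f_t$ in $L^2$ for all $t$.*

*Proof.* (i) By (5),

$$\tfrac12\tfrac{d}{dt}\|f^\nu\|^2+\nu\|\ell\nabla f^\nu\|^2\le\tfrac M2\|f^\nu\|^2+\|F\|\|f^\nu\|.$$

This gives the stated bound. It also shows that $\nu Af^\nu\to0$ and that $\partial_tf^\nu$ is bounded, both in $L^2(s,T;V')$. The Arzelà–Ascoli theorem in the weak topology gives the subsequence, and the linear equation passes to the limit.

(ii) Testing (9) with the negative part gives $\frac d{dt}\|(f^\nu)^-\|^2\le M\|(f^\nu)^-\|^2$. Hence $f\ge0$.

On a torus, mass is conserved by testing with $1$. Otherwise, let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi^\pm_t(x)=\chi(\log(1+|x|)\pm Mt-n)$. Since $|u|\le M(1+|x|)$, we have $\pm(\partial_t+u\cdot\nabla)\chi^\pm\le0$. Thus $\langle f_t,\chi_t^+\rangle$ is nonincreasing and $\langle f_t,\chi_t^-\rangle$ is nondecreasing. Letting $n\to\infty$ gives $\int f_t=1$.

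Next let $h=J_\delta q$, so that $Ah\in L^2$. The difference $f^\nu-h$ solves (9) with initial value $q-h$ and source $B_th-\nu Ah$. By (i), (5) and (7), for $t\le s+\delta$,

$$\|f^\nu_t-h\|\le e^{MT/2}\big((1+2M)\,\omega(q,\delta)+\nu\delta\|Ah\|\big).$$

Let $\nu\to0$ and use $\|h-q\|\le\omega(q,\delta)$.

(iii) The function $z=f^\nu-J_\nu f$ satisfies

$$\partial_tz=B_tz-\nu Az+(B_tJ_\nu-J_\nu B_t)f-\nu AJ_\nu f+(F-J_\nu F).$$

Test with $z$, and use (7), (8) and $\omega(z,\nu)\le\nu\|z\|_V$. This gives

$$\tfrac12\tfrac d{dt}\|z\|^2+\nu\|z\|_V^2\le C\|z\|^2+(4M+1)\,\omega(f_t,\nu)\|z\|_V+\|F-J_\nu F\|^2.$$

By the inequalities of Young and Grönwall,

$$\sup_t\|z_t\|^2\le C\Big(\|q-J_\nu q\|^2+\frac1\nu\int_s^T\omega(f_t,\nu)^2dt+\int_s^T\|F-J_\nu F\|^2dt\Big)\to0.$$

Since $J_\nu f_t\to f_t$ for every $t$, the claim follows. ∎

### 3.2 Maximum Principle for Rough Probability Control

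We first introduce the adjoint function and the quantity that measures failure of the maximum condition.

**Definition 3.6 (Adjoint function).** An *adjoint function* $\phi^*$ is a viscous limit, backward in time, for

$$\partial_t\phi_t+u^*_t\cdot\nabla\phi_t=-r_t,\qquad\phi_T=g. \tag{10}$$

That is, $\phi^{\nu_n}_t\rightharpoonup\phi^*_t$ for all $t$ along some sequence $\nu_n\to0$, where $-\partial_t\phi^\nu=B^*_{u^*_t}\phi^\nu-\nu A\phi^\nu+r$ and $\phi^\nu_T=g$.

By Lemma 3.5(i), an adjoint function always exists. Viscous limits need not be unique [13], and we fix any one. By Lemma 3.5(iii), a weak solution of (10) with $\int_0^T\omega(\phi_t,\delta)^2dt=o(\delta)$ is the only adjoint function. This applies in particular to solutions in $L^2(0,T;V)$.

**Definition 3.7 (Hamiltonian gap).** With $H$ defined on $P\times V\times U$ by (3), the *gap at scale $\delta$* is

$$D_\delta(t)=\sup_{w\in U}H(\rho^*_t,J_\delta\phi^*_t,w)-H(\rho^*_t,J_\delta\phi^*_t,u^*_t)\ \ge0.$$

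We measure the regularity of the density and the adjoint by

$$a(\delta)=\Big(\int_0^T\omega(\rho^*_t,\delta)^2dt\Big)^{1/2},\qquad b(\delta)=\Big(\int_0^T\omega(\phi^*_t,\delta)^2dt\Big)^{1/2}.$$

Both tend to zero with $\delta$. The threshold condition is

$$a(\delta)\,b(\delta)+\kappa(a(\delta))=o(\delta)\qquad\text{as }\delta\to0. \tag{11}$$

We will also consider the alternative hypothesis

**(W)** for every $\tau$, the curve $\rho^*$ is the only weak solution on $[\tau,T]$ with field $u^*$ and initial value $\rho^*_\tau$.

Fix $0<\delta\le\min\{1,T/2\}$. For $s\in[0,T-\delta]$, put $\tau=s+\delta$ and

$$\alpha(s)=\omega(\rho^*_s,\delta)+\omega(\rho^*_\tau,\delta)+\Big(\frac1\delta\int_s^\tau\omega(\rho^*_t,\delta)^2dt\Big)^{1/2}.$$

Define $\beta(s)$ in the same way from $\phi^*$. By Fubini's theorem,

$$\|\alpha\|_{L^2(0,T-\delta)}\le3a(\delta),\qquad\|\beta\|_{L^2(0,T-\delta)}\le3b(\delta). \tag{12}$$

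The next lemma describes the effect of replacing $u^*$ by another control on $[s,\tau]$.

**Lemma 3.8.** *Let $v\in U_T$. Let $\rho$ be a viscous limit for the continuity equation on $[s,\tau]$ with field $v$ and $\rho_s=\rho^*_s$. Set $\sigma=\rho-\rho^*$ and $\psi=J_\delta\phi^*$. Then $\|\sigma_\tau\|\le C\alpha(s)$, and*

$$\begin{aligned}&\int_s^\tau\big[R(\rho_t,v_t)-R(\rho^*_t,u^*_t)\big]dt+\langle\phi^*_\tau,\sigma_\tau\rangle\\&\qquad\ge\int_s^\tau\big[H(\rho^*_t,\psi_t,v_t)-H(\rho^*_t,\psi_t,u^*_t)\big]dt-C\alpha(s)\big(\beta(s)+\delta\big).\end{aligned} \tag{13}$$

*Proof.* Apply $J_\delta$ to the equation for $\rho^*$. By (7),

$$\|\rho^*_t-\rho^*_s\|\le\omega(\rho^*_t,\delta)+\omega(\rho^*_s,\delta)+\frac{2M}\delta\int_s^t\omega(\rho^*_{t'},\delta)\,dt'.$$

Together with Lemma 3.5(ii), this gives $\|\sigma_t\|\le\omega(\rho^*_t,\delta)+C\alpha(s)$. Hence

$$\|\sigma_\tau\|\le C\alpha(s),\qquad\int_s^\tau\|\sigma_t\|^2dt\le C\delta\,\alpha(s)^2. \tag{14}$$

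The curve $\sigma$ is Lipschitz in $V'$. The curve $\psi$ is Lipschitz in $V$, with $\partial_t\psi=-J_\delta(B^*_{u^*_t}\phi^*+r)$. Since $\sigma_s=0$, the product rule gives

$$\langle\psi_\tau,\sigma_\tau\rangle=\int_s^\tau\langle\rho^*_t,(v_t-u^*_t)\cdot\nabla\psi_t\rangle\,dt+\int_s^\tau\langle\sigma_t,\partial_t\psi_t+v_t\cdot\nabla\psi_t\rangle\,dt.$$

By (7),

$$\|\partial_t\psi_t+v_t\cdot\nabla\psi_t\|\le3M\omega(\phi^*_t,\delta)/\delta+\|r_t\|.$$

By (14) and the Cauchy–Schwarz inequality, the last integral is therefore at most $C\alpha(s)(\beta(s)+\delta)$ in absolute value. Furthermore,

$$|\langle\phi^*_\tau-\psi_\tau,\sigma_\tau\rangle|\le C\alpha(s)\beta(s),\qquad\int_s^\tau|R(\rho_t,v_t)-R(\rho^*_t,v_t)|\,dt\le C\delta\,\alpha(s).$$

The second bound uses $\rho_t\in P^*$ and Assumption 3.2(i). Combining these estimates proves (13). ∎

After the needle we return to $u^*$. The state equation may have many solutions, so we must select one that is compatible with both $\rho^*$ and $\phi^*$.

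**Lemma 3.9.** *Assume (11) or (W). Let $q\in P$ satisfy $\|q\|\le e^{MT/2}\sup_t\|\rho^*_t\|$. Then there is a $P$-valued weak solution $\rho$ on $[\tau,T]$, with field $u^*$ and $\rho_\tau=q$, such that*

$$\int_\tau^T\big[R(\rho_t,u^*_t)-R(\rho^*_t,u^*_t)\big]dt+G(\rho_T)-G(\rho^*_T)\ge\langle\phi^*_\tau,q-\rho^*_\tau\rangle-C\kappa(\|q-\rho^*_\tau\|). \tag{15}$$

*Proof.* Concavity of $\kappa(\sqrt{\cdot})$ has two consequences. First, $\kappa(\lambda\eta)\le\lambda^2\kappa(\eta)$ for $\lambda\ge1$. Second, either $\kappa\equiv0$, or $\kappa(\eta)\ge c\eta^2$ for some $c>0$ and all small $\eta$.

Let $\nu_n$ be the sequence defining $\phi^*$. Let $S^n_tf$ solve (9) with $B_t=B_{u^*_t}$, $F=0$, $\nu=\nu_n$ and value $f$ at time $\tau$. Pass to a subsequence along which $S^n_tq$ and $S^n_t\rho^*_\tau$ converge to viscous limits, and call the first limit $\rho$. By Lemma 3.5, it takes values in $P^*$. Integrating $\frac d{dt}\langle S^n_tq,\phi^{\nu_n}_t\rangle=-\langle S^n_tq,r_t\rangle$ and letting $n\to\infty$ gives

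$$\langle g,\rho_T\rangle+\int_\tau^T\langle r_t,\rho_t\rangle\,dt=\langle\phi^*_\tau,\rho_\tau\rangle. \tag{16}$$

Suppose first that (W) holds, or that (11) holds with $\kappa\not\equiv0$. Then the second limit is $\rho^*$. Under (W) this is immediate. In the other case $a(\delta)^2=o(\delta)$, and Lemma 3.5(iii) applies. Thus (16) also holds with $\rho^*$ in place of $\rho$. By linearity and weak lower semicontinuity,

$$\|\rho_t-\rho^*_t\|\le e^{MT/2}\|q-\rho^*_\tau\|.$$

Subtracting the two versions of (16) and using (6) proves (15).

Suppose next that (11) holds with $\kappa\equiv0$. No bound on $\rho-\rho^*$ is then needed in (6), so it suffices to prove (16) for $\rho^*$. We have

$$\frac d{dt}\langle J_\epsilon\rho^*_t,\phi^*_t\rangle=\langle(J_\epsilon B_{u^*_t}-B_{u^*_t}J_\epsilon)\rho^*_t,\phi^*_t\rangle-\langle J_\epsilon\rho^*_t,r_t\rangle.$$

By (8), the time integral of the first term is at most $4Ma(\epsilon)b(\epsilon)/\epsilon$ in absolute value. Integrating over $[\tau,T]$ and letting $\epsilon\to0$ gives the required identity. ∎

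We can now prove the main result.

**Theorem 3.10 (Maximum Principle).** *Let $(\rho^*,u^*)$ be optimal for (2), let Assumptions 3.1 and 3.2 hold, and let $\phi^*$ be any adjoint function. If (11) or (W) holds, then for all $0<\delta\le\min\{1,T/2\}$,*

$$\int_\delta^{T-\delta}D_\delta(t)\,dt\le C\left(\frac{a(\delta)b(\delta)+\kappa(a(\delta))}{\delta}+a(\delta)\right). \tag{17}$$

*In particular, (11) implies that, as $\delta\to0$,*

$$\sup_{w\in U}H(\rho^*_t,J_\delta\phi^*_t,w)-H(\rho^*_t,J_\delta\phi^*_t,u^*_t)\longrightarrow0\quad\text{in }L^1_{\rm loc}(0,T). \tag{18}$$

*Proof.* The functions $H(\cdot,\cdot,w)$ are Lipschitz on bounded subsets of the separable space $P\times V$, uniformly in $w$. Hence one countable set $\{w_j\}\subset U$ gives the same supremum as $U$ at every point of $P\times V$. In particular, $D_\delta$ is measurable. Given $\epsilon>0$, let $v_t$ be the first $w_j$ that comes within $\epsilon$ of the supremum at $(\rho^*_t,J_\delta\phi^*_t)$. Then $v\in U_T$.

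Fix $s\in[0,T-\delta]$ and build a pair $(\rho,u)$ in three pieces. On $[0,s]$ use $(\rho^*,u^*)$. On $[s,\tau]$ use the pair $(\rho,v)$ of Lemma 3.8. On $[\tau,T]$ use the field $u^*$ and the solution of Lemma 3.9 with $q=\rho_\tau$. This pair is admissible. Adding (13) and (15), optimality gives

$$0\ge I[\rho,u]-I[\rho^*,u^*]\ge\int_s^{s+\delta}D_\delta\,dt-\epsilon\delta-C\alpha(s)(\beta(s)+\delta)-C\kappa(\alpha(s)).$$

Let $\epsilon\to0$ and integrate over $s\in[0,T-\delta]$. Since $D_\delta\ge0$,

$$\delta\int_\delta^{T-\delta}D_\delta\,dt\le C\int_0^{T-\delta}\big[\alpha(\beta+\delta)+\kappa(\alpha)\big]ds.$$

By (12), $\int\alpha(\beta+\delta)\,ds\le Ca(\delta)(b(\delta)+\delta)$. Extend $\alpha$ by zero to $[0,T]$. Jensen's inequality for $\kappa(\sqrt\cdot)$ gives

$$\int_0^T\kappa(\alpha)\,ds\le T\kappa\big(3a(\delta)/\sqrt T\big)\le C\kappa(a(\delta)).$$

This proves (17), and (18) follows. ∎

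The choice of smoothing is immaterial. Suppose that $\tilde\psi\in V$ satisfies $\|\phi^*_t-\tilde\psi\|+\delta\|\tilde\psi\|_V\le C\omega(\phi^*_t,\delta)$. Splitting $\rho^*_t$ into $J_\delta\rho^*_t$ and a remainder, and using (5) and (7), gives

$$|\langle\rho^*_t,w\cdot\nabla(\tilde\psi-J_\delta\phi^*_t)\rangle|\le C\,\omega(\rho^*_t,\delta)\,\omega(\phi^*_t,\delta)/\delta.$$

So on $\mathbb R^d$ or a torus with $\ell\equiv1$, convolution with a standard mollifier may replace $J_\delta$ in (17).

### 3.3 Pointwise Form and Examples

For $\theta\in[0,1]$, let $V^\theta$ be the domain of $(1+A)^{\theta/2}$. If $\ell\equiv1$ and $\Omega$ is $\mathbb R^d$, a torus or a bounded Lipschitz domain, then $V^\theta=H^\theta(\Omega)$. Interpolating the first two bounds in (5) gives

$$|\langle B_wq,f\rangle|\le2M\|q\|_{V^\theta}\|f\|_{V^{1-\theta}}. \tag{19}$$

Thus $H(q,f,w)$ extends by continuity to $q\in P\cap V^\theta$ and $f\in V^{1-\theta}$.

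**Corollary 3.11.** *Under Assumptions 3.1 and 3.2, let $\rho^*\in L^2(0,T;V^\theta)$ and $\phi^*\in L^2(0,T;V^{1-\theta})$. Suppose that one of the following holds:*

*(i) $\theta=1$ and $\kappa(\eta)=o(\eta)$;*

*(ii) $\frac12\le\theta<1$ and $\kappa(\eta)=O(\eta^{1/\theta})$;*

*(iii) $0\le\theta<\frac12$ and $\kappa\equiv0$.*

*Then the maximum condition (3) holds for almost every $t$.*

*Proof.* Let $E_\lambda$ be the spectral resolution of $1+A$. Cutting $f$ off at $\lambda=\delta^{-2}$ gives

$$\omega(f,\delta)^2\le2\int\min\{1,\delta^2\lambda\}\,d\|E_\lambda f\|^2.$$

Since $\min\{1,x\}\le x^\theta$, we get $a(\delta)=O(\delta^\theta)$. Dominated convergence improves this to $o(\delta^\theta)$ when $\theta<1$. Likewise $b(\delta)=O(\delta^{1-\theta})$, with little $o$ when $\theta>0$. So (11) holds in each case.

For almost every $t$, we have $J_\delta\phi^*_t\to\phi^*_t$ in $V^{1-\theta}$. By (19),

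$$D_\delta(t)\to\sup_{w\in U}H(\rho^*_t,\phi^*_t,w)-H(\rho^*_t,\phi^*_t,u^*_t).$$

By (17) and Fatou's lemma, this limit vanishes almost everywhere. ∎

Case (i) contains the theorem of [17], when the differentiability of $\rho^*$ assumed there is read in the square-integrable sense and the rewards obey the local bounds above. It removes the Lipschitz condition on the controls and all hypotheses on the adjoint. A null set of times must be excluded, because $u^*$ can be altered on such a set.

Condition (11) goes beyond the range in which $H$ can be defined by duality. On the circle, let $q=\sum_{k\ge1}k^{-1/2}2^{-k/2}\cos2^kx$, and let $f$ be the same series with sines. Then $\omega(q,\delta)\omega(f,\delta)=o(\delta)$, but $\langle q,\partial_xJ_\delta f\rangle\to\infty$. Optimality excludes this behavior in every unconstrained direction. This parallels Zygmund's observation that a function with $o(h)$ second differences is differentiable at its extrema [24].

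**Corollary 3.12.** *In Theorem 3.10, assume (11). Let $\xi$ be a field with $u^*+\lambda\xi\in U_T$ for all small $|\lambda|$. Suppose that $\lambda^{-1}[R(\rho^*_t,u^*_t+\lambda\xi)-R(\rho^*_t,u^*_t)]$ converges in $L^1(0,T)$ to a function $\dot R$ as $\lambda\to0$. Then*

$$\langle\rho^*_t,\xi\cdot\nabla J_\delta\phi^*_t\rangle\to-\dot R(t)\quad\text{in }L^1_{\rm loc}(0,T).$$

*Proof.* Take $w=u^*_t\pm\lambda\xi$ with $\lambda>0$ in Definition 3.7. This gives

$$|\langle\rho^*_t,\xi\cdot\nabla J_\delta\phi^*_t\rangle+\dot R(t)|\le D_\delta(t)/\lambda+e_\lambda(t),$$

where $e_\lambda$ is independent of $\delta$ and tends to zero in $L^1$. Let $\delta\to0$ and then $\lambda\to0$. ∎

In the next three examples, $\ell\equiv1$ and (3) holds almost everywhere for every optimal pair, with no regularity assumed of the pair.

**Example 3.13 (Tracking with half a derivative).** Let $\Omega$ be bounded and smooth. Let $U$ be a bounded set in $W^{1,\infty}$ of divergence-free fields tangent to $\partial\Omega$. Take the rewards (1) with Lipschitz $k$, and let $p,\bar p\in H^{1/2}$. Then $\kappa(\eta)=C\eta^2$, and $r_t$ is uniformly Lipschitz.

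The flow $X_{t,s}$ of $u^*$ from time $s$ to time $t$ is bi-Lipschitz and preserves volume. The unique solutions are

$$\rho^*_t=p\circ X_{0,t},\qquad\phi^*_t=(\bar p-\rho^*_T)\circ X_{T,t}+\int_t^Tr_s\circ X_{s,t}\,ds.$$

Composition with the flow is bounded on $L^2$ and $H^1$, and hence on $H^{1/2}$. Corollary 3.11 applies with $\theta=\frac12$.

**Example 3.14 (Discontinuous controls).** On $\mathbb R^2$, let $U$ consist of fields $(f(x_2),c)$ with $|c|\le1$, $|f|\le1$ and $\|f\|_{H^{1/2}(\mathbb R)}\le1$. Such fields can be neither continuous nor locally BV. Let $R$ be bounded and independent of the density, and let $G$ be as in (1). Let $p$ and $\bar p$ be Lipschitz with compact support.

For $u^*_t=(f_t,c_t)$, put $Z_t=\int_0^tc_s\,ds$ and

$$X_t(x)=\Big(x_1+\int_0^tf_s(x_2+Z_s)\,ds,\ x_2+Z_t\Big).$$

Translating $x_2$ by $Z_t$ and taking the Fourier transform in $x_1$ reduces the state and adjoint equations to scalar linear ODEs. Their unique solutions are therefore

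$$\rho^*_t=p\circ X_t^{-1},\qquad\phi^*_t=\bar p\circ X_T\circ X_t^{-1}-\rho^*_t.$$

Each term has the form $h(x_1+F(x_2),x_2+Z)$, where $h\in\{p,\bar p\}$ and $|Z|,\|F\|_\infty,\|F\|_{H^{1/2}}\le T$. Such a function has bounded support and is Lipschitz in $x_1$. Its increments by $z$ in $x_2$ are at most $\mathrm{Lip}(h)\,(|z|+|F(x_2+z)-F(x_2)|)$. It is therefore bounded in $H^{1/2}$, and Corollary 3.11 applies with $\theta=\frac12$.

**Example 3.15 (Exponentially integrable gradients).** On $\mathbb R^d$, let $U\subset W^{1,1}_{\rm loc}$ be a uniformly bounded set of divergence-free fields with

$$\sup_{w\in U}\int_K\exp(c_0|\nabla w|)\,dx<\infty\quad\text{for every compact }K, \tag{20}$$

where $c_0=2T$. Let $p$ be Lipschitz with compact support, and let Assumption 3.2 hold with $\kappa(\eta)=o(\eta)$.

We use the DiPerna–Lions theorem [15]: for a bounded divergence-free field in $L^1(0,T;W^{1,2}_{\rm loc})$, solutions in $L^\infty(0,T;L^2)$ are unique. We also use a known propagation argument; see [4, 11].

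Mollify $u^*$ in space to get $u^\epsilon$, with flow $X^\epsilon$ and density $\rho^\epsilon$. All trajectories from $\operatorname{supp}p$ stay in one compact set $K$. Jensen's inequality in time and preservation of volume give

$$\|\nabla\rho^\epsilon_t\|^2\le\mathrm{Lip}(p)^2\int_{\operatorname{supp}p}e^{2\int_0^T|\nabla u^\epsilon_s(X^\epsilon_s)|ds}dx\le\frac{\mathrm{Lip}(p)^2}T\int_0^T\!\!\int_Ke^{2T|\nabla u^\epsilon_s|}dx\,ds.$$

By (20) and Jensen's inequality for the mollifier, this is bounded in $\epsilon$. By uniqueness, $\rho^\epsilon$ converges weakly to $\rho^*$. Hence $\rho^*\in L^\infty(0,T;H^1)$, and Corollary 3.11(i) applies.

## 4 Sharpness of the Threshold

In this section $\ell\equiv1$. All the problems constructed satisfy Assumptions 3.1 and 3.2 and have uniquely solvable state equations.

### 4.1 Optimality of the Regularity Condition

Call $m:(0,1]\to(0,\infty)$ a *modulus* if $m$ is nondecreasing, $m(0+)=0$, and $m(\delta)/\delta$ is nonincreasing. The functions $a$ and $b$ are moduli unless they vanish. The next theorem treats the two terms of (11) separately.

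**Theorem 4.1.** *Let $\Omega=\mathbb R/2\pi\mathbb Z$ and $T=1$.*

*(i) Let $a_0,b_0$ be moduli. Then (18) holds for all problems and optimal pairs with $\kappa\equiv0$, $a=O(a_0)$ and $b=O(b_0)$ if and only if $a_0(\delta)b_0(\delta)=o(\delta)$.*

*If $a_0=\delta^\theta$ and $b_0=\delta^{\theta'}$ with $\theta,\theta'\in(0,1)$, one such problem has $D_\delta(t)\ge c\,\delta^{\theta+\theta'-1}$ for some $c>0$, all $t$ and all small $\delta$. Thus the order in (17) is attained.*

*(ii) Let $\frac12\le\theta<1$ and $U=\{w:|w|\le1,\ \mathrm{Lip}(w)\le1\}$. There is a problem with $p\in C^\theta$ and rewards of class $C^1$ in the density that has an optimal pair with*

$$\phi^*\equiv0,\qquad\kappa(\eta)=\eta^{1/\theta},\qquad\kappa(a(\delta))=O(\delta),$$

*for which (3) fails at every time.*

*Proof.* (i) Sufficiency is Theorem 3.10. For necessity, suppose that $\limsup_{\delta\to0}a_0b_0/\delta>0$. Then $a_0(\delta)/\delta$ and $b_0(\delta)/\delta$ both tend to infinity. We can therefore choose integers $N_k$ such that $a_k=a_0(1/N_k)$ and $b_k=b_0(1/N_k)$ satisfy $\inf_kN_ka_kb_k>0$ and

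$$a_{k+1}\le\tfrac12a_k,\quad b_{k+1}\le\tfrac12b_k,\quad N_{k+1}a_{k+1}\ge2N_ka_k,\quad N_{k+1}b_{k+1}\ge2N_kb_k. \tag{21}$$

In particular $N_{k+1}\ge4N_k$. Let $f(y)=\cos y+\sin y-\frac12\sin2y$, and note that

$$f(y)-f(0)=-(1-\cos y)(1-\sin y)\le0.$$

With $\epsilon>0$ small enough that $p>0$, set

$$p=\frac1{2\pi}+\epsilon\sum_ka_k(\cos N_kx+\cos2N_kx),\qquad g=\sum_kb_kf(N_kx).$$

Splitting the sum at $N_k=1/\delta$ and using (21), we get

$$\omega(p,\delta)\le C\delta+C\sum_ka_k\min\{1,\delta N_k\}\le Ca_0(\delta).$$

Similarly $\omega(g,\delta)\le Cb_0(\delta)$.

Let $U$ consist of the constant fields in $[-1,1]$, and take $R=0$ and $G(q)=\langle g,q\rangle$. A control with total displacement $h$ earns $\pi\epsilon\sum_ka_kb_kf(N_kh)$. So $u^*=0$ is optimal, with $\rho^*_t=p$ and $\phi^*_t=g$. Its gap is

$$D_\delta=|\langle p,\partial_xJ_\delta g\rangle|=\pi\epsilon\sum_kN_ka_kb_k\Big(\frac1{1+\delta^2N_k^2}-\frac1{1+4\delta^2N_k^2}\Big).$$

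Every term is positive. Hence $D_{1/N_k}\ge\frac{3\pi\epsilon}{10}N_ka_kb_k$, and (18) fails.

For power moduli, (21) holds with $N_k=Q^k$ and a large integer $Q$. Keeping only the term with $1\le\delta N_k<Q$ gives the stated lower bound.

(ii) Let $p=\frac1{2\pi}+\epsilon\sum_{k\ge0}2^{-k\theta}\cos2^kx$, with $\epsilon>0$ small. This is a positive $C^\theta$ density with $\omega(p,\delta)=O(\delta^\theta)$. Keeping the frequency with $1\le2^k|h|<2$ shows that

$$\|p(\cdot-h)-p\|\ge c|h|^\theta\qquad(|h|\le1).$$

Write $\bar w$ for the mean of $w$. For a control $u$, set $h=\int_0^1\bar u_t\,dt$ and $L=\int_0^1\mathrm{Lip}(u_t)\,dt\le1$. The time-one flow $X$ satisfies $|X(x)-x-h|\le2\pi L$ and $e^{-L}\le X'\le e^L$. Since $\rho_1\circ X=p/X'$, it follows that $\|\rho_1-p(\cdot-h)\|\le CL^\theta$. The two estimates give a constant $C_1$ such that

$$|h|\le C_1\big(\|\rho_1-p\|^{1/\theta}+L\big).$$

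Take $R(q,w)=\bar w/C_1-\mathrm{Lip}(w)$ and $G(q)=-\|q-p\|^{1/\theta}$. Then $I\le0$, so $u^*=0$ is optimal and $\rho^*_t=p$. Here $g=0$ and $r=0$, so $\phi^*\equiv0$ and $H(\rho^*_t,\phi^*_t,w)=R(p,w)$. This is larger at $w=1$ than at $w=0$. ∎

For $\theta=\frac12$, the terminal reward in (ii) is a multiple of the tracking reward in (1). For that reward, the MP therefore holds when $\rho^*$ and $\phi^*$ lie in $H^{1/2}$, and it can fail when they lie in $C^{1/2}$.

### 4.2 Failure for Smooth Data and Sobolev Controls

In Theorem 4.1 the roughness comes from the data. We now show that a Sobolev control can create it. The construction places rescaled mixing flows on small disjoint squares, an idea of Alberti, Crippa and Mazzucato [2].

**Theorem 4.2.** *Let $\Omega=\mathbb R^4$ and $T=4$. There is a problem in which $U$ is a line segment of bounded divergence-free fields, the rewards are quadratic in the density, and an optimal pair with $\phi^*\equiv0$ violates (3) on a time interval. One can arrange either of the following:*

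*(a) $p\in C_c^\infty$, and $U\subset W^{1,m}_{\rm loc}$ for every $m<\infty$;*

*(b) $p$ is Lipschitz with compact support, and (20) holds for some $c_0>0$.*

*The terminal reward is that of (1), with $\bar p$ a translate of $p$.*

Part (b) shows that Example 3.15 is optimal up to the value of $c_0$.

*Proof.* We use the following result of [1], in the form stated in [10, Theorem 4.1]. There are smooth solutions $(\vartheta_n,v_n)_{n\ge0}$ of the planar transport equation on the time interval $[0,1]$, all supported in one compact subset of $(0,1)^2$. The fields $v_n$ are divergence free and uniformly bounded in $C^1$ in space and time. Moreover, $\vartheta_n(1)=\vartheta_{n+1}(0)$, and at all times

$$\int\vartheta_n=0,\qquad\|\vartheta_n\|=1,\qquad|\vartheta_n|\le10,\qquad\|\vartheta_n\|_{\dot H^{-1}}\le C5^{-n}.$$

By a cutoff and the Poincaré inequality, the last bound holds in $\dot H^{-1}(\mathbb R^2)$. Apply one fixed smooth time change of $[0,1]$ that is constant near its endpoints, and concatenate these solutions. The result is a pair $(\vartheta,v)$ on $[0,\infty)\times\mathbb R^2$, where $v$ is bounded in $C^1$ and vanishes near integer times.

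*Step 1: a planar flow that creates roughness.* For $k\ge0$, let $y_k=(2^{-k},0)$ and $Q_k=y_k+(0,2^{-k})^2$. These squares are disjoint. Put $\gamma_k=2^{-k^2}$ in case (a) and $\gamma_k=2^{-k}$ in case (b). Let $h_k=\gamma_k^24^{-k}$, and let $\lambda_k$ be the least integer with $5^{-\lambda_k}\le h_{k+1}$. Then $\lambda_k=O(k^2)$ in case (a), and $\lambda_k=O(k)$ in case (b).

For $s\in[0,1]$, define

$$Y(s,y)=\sum_k\lambda_k2^{-k}v\big(\lambda_ks,2^k(y-y_k)\big),\qquad\mu^k_s(y)=\gamma_k\vartheta\big(\lambda_ks,2^k(y-y_k)\big).$$

Let $\mu_s=\zeta+\sum_k\mu^k_s$, where $0\le\zeta\in C_c^\infty$ equals $10$ on $[0,2]^2$. Then $\mu_0\ge0$ is smooth in case (a) and Lipschitz in case (b).

The field $Y$ is bounded, and $|\nabla_{s,y}Y|\le C\lambda_k$ on $[0,1]\times Q_k$. Each summand is smooth and vanishes near $s=0$ and $s=1$. Since $|Q_k|=4^{-k}$, the extension of $Y$ by zero lies in $W^{1,m}$ for all $m<\infty$. In case (b), $\exp(c_0|\nabla_{s,y}Y|)$ is locally integrable for small $c_0$. The time-one flow $\Phi$ of $Y$ is a measure-preserving bijection, and $\mu_1\circ\Phi=\mu_0$.

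Let $e(z)=(\cos z,\sin z)$. We claim that there is $c_1>0$ with

$$E(h):=\int_0^{2\pi}\|\mu_1(\cdot-he(z))-\mu_1\|^2dz\ge c_1h\qquad(0\le h\le1). \tag{22}$$

By Plancherel's theorem, $E(h)$ is comparable to $\int|\hat\mu_1(\xi)|^2\min\{1,h^2|\xi|^2\}\,d\xi$. For $h>0$, choose $k$ with $h_{k+1}\le h\le h_k$. Scaling gives $\|\mu^k_1\|^2=h_k$ and $\|\mu^k_1\|_{\dot H^{-1}}\le Ch\|\mu^k_1\|$. The function $\mu_1^k$ has mean zero, and $\mu_1-\mu_1^k$ is constant on $Q_k$. The Cauchy–Schwarz inequality in Fourier space therefore gives

$$h_k=\langle\mu_1,\mu^k_1\rangle\le CE(h)^{1/2}\big(\|\mu^k_1\|^2+h^{-2}\|\mu^k_1\|^2_{\dot H^{-1}}\big)^{1/2}\le CE(h)^{1/2}h_k^{1/2}.$$

Since $h\le h_k$, this proves (22).

*Step 2: the control problem.* Write $x=(y,x_3,x_4)$ with $y\in\mathbb R^2$. The last coordinate serves as a clock. Set

$$\tilde Y(x_4,y)=\begin{cases}Y(x_4-1,y),&1\le x_4\le2,\\-Y(4-x_4,y),&3\le x_4\le4,\\0,&\text{otherwise.}\end{cases}$$

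Fix $0\le\chi\in C_c^\infty(2,3)$ with $\int\chi=1$. Let $U=\{w_c:0\le c\le1\}$, where

$$w_c(x)=\big(\tilde Y(x_4,y)+c\,\chi(x_4)e(x_3),\ 0,\ 1\big).$$

These fields are bounded and divergence free, and have the regularity claimed.

Take $p=\mu_0(y)p_3(x_3)p_4(x_4)$. Here $0\le p_3\in C_c^\infty(\mathbb R)$ is positive on $[0,2\pi]$, and $0\le p_4\in C_c^\infty(0,1)$ is normalized so that $\int p=1$. Let $\bar p(y,x_3,x_4)=p(y,x_3,x_4-4)$, and define

$$R(q,w_c)=\epsilon c\int\chi(x_4)q^2\,dx,\qquad G(q)=-\tfrac12\|q-\bar p\|^2.$$

*Step 3: optimality and failure of the MP.* Under a control $c(t)$, an agent starting at $(y,x_3,s)$ with $0<s<1$ ends at

$$\big(\Phi^{-1}(\Phi(y)+h(s)e(x_3)),\ x_3,\ s+4\big),\qquad h(s)=\int_0^4c(t)\chi(s+t)\,dt\in[0,1].$$

The flow preserves volume and transports $p$ to a weak solution. This solution is unique by the DiPerna–Lions theorem quoted in Example 3.15. Changing variables by $\Phi$ and using (22), we obtain $c_2>0$ such that

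$$\|\rho_4-\bar p\|^2=\iint p_3(z)^2p_4(s)^2\,\|\mu_1(\cdot-h(s)e(z))-\mu_1\|^2\,dz\,ds\ge c_2\int p_4^2h\,ds.$$

On the other hand,

$$\int_0^4R(\rho_t,w_{c(t)})\,dt=\epsilon\|\mu_0\|^2\|p_3\|^2\int p_4^2h\,ds.$$

For small $\epsilon>0$, every control therefore has $I\le0$, and $c\equiv0$ is optimal. For this control $g=0$ and $r=0$, so $\phi^*\equiv0$. Consequently

$$H(\rho^*_t,\phi^*_t,w_1)-H(\rho^*_t,\phi^*_t,w_0)=\epsilon\|\mu_0\|^2\|p_3\|^2\int\chi(s+t)p_4(s)^2ds.$$

The right side is positive on an interval of times. ∎

## 5 Conclusion

The validity of the maximum principle for probability density control is governed by the joint regularity of the optimal density and its adjoint. Under condition (11), it holds for bounded measurable controls with bounded divergence, and the error at each smoothing scale has optimal order. Neither little-$o$ requirement in (11) can be relaxed to a big $O$. Smooth data together with DiPerna–Lions well-posedness cannot replace the condition.

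We have not treated density-dependent velocities, singular measures or state constraints, which the Wasserstein theory covers for smooth dynamics. We have also not determined the best constant $c_0$ in (20).
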